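# Excessive eradication of invasive alien species: A sharp bound for symmetric open-loop equilibria with Allee effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regions that manage an invasive species separately are expected to eradicate it less often than a central planner would. Boucekkine, Ruan and Sahlin found this ranking in simulations of a two-region model with an Allee effect. We determine how far it can be proved for identical regions. If a symmetric open-loop Nash equilibrium eradicates the species from some population level, then a planner who treats the regions equally either eradicates it or ends strictly above that level. For these symmetric solutions the ranking therefore holds at carrying capacity. It can fail at every level between the Allee threshold and carrying capacity. For any growth rate $r\le1$ and migration rate $m\ge3r/4$, we construct admissible costs and a small discount rate under which every open-loop equilibrium eradicates, whenever the total population starts within total capacity. The planner lets the species persist from any prescribed compact set of states from which it would establish without control. Symmetric equilibria exist up to any prescribed level below carrying capacity, and their social cost can be an arbitrarily large multiple of the optimum.

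**Keywords:** invasive alien species, dynamic games, open-loop Nash equilibrium, basin of attraction, over-eradication, Allee effect

## 1 Introduction

A region that removes an invasive alien species (IAS) also protects its neighbours, and it is not paid for doing so. The usual conclusion is that decentralized management removes too little. With an Allee effect the question takes a sharper form. A population pushed below a threshold dies out by itself, so each form of governance has a basin of initial states from which it achieves eradication, and these basins can be compared.

Boucekkine, Ruan and Sahlin [1] make this comparison in a two-region model with prevention and eradication controls. Their simulations indicate that cooperation enlarges the basin, and they report social-cost gaps of up to 113%. Their analytical results cover a general class of convex costs, but the ranking of the basins is only numerical, and the existence of equilibria is left aside.

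Earlier work points towards the same ranking. Costello et al. [2], working with concave growth, give conditions under which eradication arises without cooperation and find it socially optimal in those cases. Lampert et al. [3, 4] study how free-riding slows the treatment of harmful species. In the lake game of Mäler et al. [5], an open-loop equilibrium can remain polluted when the cooperative solution is clean. Cai et al. [6] compute equilibria of that game with two state variables, taking the Hamiltonian conditions as sufficient in the open-loop case.

We show that the ranking is true at one end of the state space and can be reversed almost everywhere else on the diagonal. Proposition 1 says that a symmetric open-loop equilibrium cannot eradicate from a level at which an equal-treatment planner would settle, or from any higher level. Proposition 2 shows that this bound is sharp. For a range of ecologies that includes the baseline of [1], there are costs under which every open-loop equilibrium eradicates, while the planner's basin is essentially that of the unmanaged system. The regions are identical, and the equilibria are verified against all open-loop deviations. We know of no earlier result of either kind.

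Two known effects lie behind the example. Protection that only displaces a harm is over-supplied [7, 8], and a threshold can turn a free-riding problem into a coordination problem [9, 10]. Here the first effect makes containment too costly to be an equilibrium, and the second sustains eradication.

Section 2 presents the model and Section 3 the necessary conditions. Section 4 proves the bound. Section 5 presents the example, and Section 6 discusses its scope. The proof of the example is in the Appendix.

## 2 Model and institutional settings

### 2.1 Model

We use the model of [1] with identical regions $l=i,j$, and write $-l$ for the other region. The populations $\mathbf x=(x_i,x_j)$ satisfy

$$\dot x_l=f(x_l)-mu_{-l}x_l+mu_lx_{-l}-v_lx_l,\qquad f(x)=xg(x),\quad g(x)=\frac{r(K-x)(x-A)}{K^2}. \tag{1}$$

Here $r,m>0$ are the growth and migration rates, $K$ is the carrying capacity and $A\in(0,K)$ is the Allee threshold. Region $l$ chooses a border permeability $u_l(t)$ and a removal rate $v_l(t)$, both measurable with values in $[0,1]$. Its prevention effort is $w_l=1-u_l$.

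Put $\beta(x)=xg'(x)$. Maximizing quadratics gives

$$g<r/4,\qquad f'<r/3,\qquad \beta<r/2. \tag{2}$$

Let $\bar x=(x_i+x_j)/2$ and $d=(x_i-x_j)/2$. Then $\dot{\bar x}\le f(\bar x)+\frac12f''(\bar x)d^2$, which is nonpositive for $\bar x\ge K$. Hence all paths are bounded, and the triangle
$$\mathcal T=\{\mathbf x\ge0:\ x_i+x_j\le2K\}$$
is invariant under all controls.

A path *eradicates* if $\mathbf x(t)\to(0,0)$. In $Z=\{x_i+x_j<A\}$ the total population $X$ satisfies $\dot X\le g(X)X$. Every path that enters $Z$ therefore eradicates, at an exponential rate.

### 2.2 Institutional settings

**The cost functional.** With discount rate $\rho>0$, region $l$ bears the cost

$$J_l=\int_0^\infty e^{-\rho t}\,[\,n(x_l)+p(u_l)+q(v_l)\,]\,dt .$$

We use the cost class of [1], with damages strictly increasing.

**Assumption 1.** *The functions $n$, $p$, $q$ are convex and $C^1$ on $[0,\infty)$, $(0,1]$, $[0,1)$ respectively. The function $n$ is strictly increasing, $p$ is decreasing and $q$ is increasing. Moreover $n(0)=p(1)=q(0)=0$ and $p(0+)=q(1-)=\infty$.*

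We set $p$ and $q$ equal to $+\infty$ outside their domains.

The *central planner* minimizes $J_i+J_j$. An *open-loop Nash equilibrium* is a pair of control paths, each minimizing its owner's cost given the other. From a state $(\xi,\xi)$, an equilibrium is *symmetric* if the regions use the same controls. An *equal-treatment optimum* minimizes $J_i+J_j$ under that same restriction. In both cases the common population obeys $\dot x=x(g(x)-v)$.

## 3 General mathematical approach

Planner's optima, equal-treatment optima and best responses exist. Along a subsequence of a minimizing sequence, the controls converge weak-$*$ and the states converge locally uniformly. The limit solves (1), which is affine in the controls, and convexity makes the costs lower semicontinuous.

Doing nothing has finite cost. In equilibrium we therefore have $u_l>0$ and $v_l<1$ almost everywhere, and $x_l(t)>0$ for $t>0$ unless $\mathbf x(0)=0$.

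Let $\lambda_l$ and $\mu_l$ denote the shadow costs, to region $l$, of its own population and of its neighbour's.

**Lemma 1.** *Consider an equilibrium with $\mathbf x(0)\ne0$. On any interval $[0,T]$ there are absolutely continuous $\lambda_l,\mu_l\ge0$ such that, almost everywhere,*

$$\begin{aligned}\dot\lambda_l&=[\rho+v_l-f'(x_l)]\lambda_l-n'(x_l)+mu_{-l}(\lambda_l-\mu_l),\\ \dot\mu_l&=[\rho+v_{-l}-f'(x_{-l})]\mu_l-mu_l(\lambda_l-\mu_l),\end{aligned} \tag{3}$$

$$x_l\lambda_l\le q'(v_l),\qquad mx_{-l}(\lambda_l-\mu_l)\le-p'(u_l), \tag{4}$$

*with equality when $v_l>0$ and when $u_l<1$ respectively. If the path eradicates, the shadow costs can be chosen bounded on $[0,\infty)$.*

*Proof.* For fixed controls, (1) preserves the componentwise order, so a lower state at time $T$ gives a lower cost afterwards. A best response therefore minimizes the cost over $[0,T]$ among controls whose terminal state is at most the equilibrium one.

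The maximum principle [11, Theorem 22.26] gives a cost multiplier in $\{0,1\}$ and a nonnegative terminal costate, not both zero, for which the controls minimize the Hamiltonian. The adjoint equations preserve nonnegativity backward in time. If the multiplier were zero, $v_l<1$ would maximize $vx_l\lambda_l$ over $[0,1)$. This would force $\lambda_l\equiv0$ and then $\mu_l\equiv0$. So the multiplier is one, and (3)–(4) follow.

Suppose the path eradicates. For large $T$, paths starting near $\mathbf x(T)$ stay where $f'\le0$, and there the linearized flow is nonnegative and nonexpansive in the sum norm. The remaining cost under the equilibrium controls is thus $C^1$ in the state, with a nonnegative gradient bounded uniformly in $T$. Apply the free-endpoint maximum principle with this terminal cost. The costate at time $t$ is then the gradient of the remaining cost at time $t$, and does not depend on $T$. ∎

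We write $q^*(\Lambda)=\max_v[\Lambda v-q(v)]$. The set of maximizers is the interval $\partial q^*(\Lambda)$.

## 4 A bound on excessive eradication

The first result needs no restriction on $r$, $m$ or $\rho$.

**Proposition 1.** *Let Assumption 1 hold, and suppose that a symmetric open-loop equilibrium eradicates from $(x_0,x_0)$, where $x_0>0$. Then every equal-treatment optimum $y(t)$, from any initial level, either eradicates or satisfies $\liminf_{t\to\infty}y(t)>x_0$. In particular, if $x_0\ge K$, every equal-treatment optimum eradicates.*

The proof compares eradication with holding the population constant. For a single decision maker, the Hamiltonian equals $\rho$ times the value [12]. Along a declining equilibrium path, the externality turns this identity into an inequality. Equilibrium paths need not decline monotonically, so we work with their running minimum. The last step is a variant of the monotonicity argument for one-state problems [13].

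*Proof.* Let $V(\xi)$ be the optimal equal-treatment cost per region from level $\xi$. Let $h(\xi)=n(\xi)+q(g(\xi))$ be the cost per unit time of holding that level. We first prove

$$\rho V(\xi)<h(\xi)\qquad\text{for }0<\xi\le x_0. \tag{5}$$

*Step 1: the Hamiltonian.* Take the bounded shadow costs of one player and put $\Delta=\lambda-\mu$. By (3),
$$\dot\Delta=[\rho+v-f'(x)+2mu]\Delta-n'(x).$$
The bracket eventually exceeds $\rho$, so boundedness and $n'(x)>0$ give $\Delta>0$.

Put $\Lambda=x\lambda$ and $H=n(x)+\Lambda g(x)-q^*(\Lambda)$. Then $H\le h(x)$ and $v\in\partial q^*(\Lambda)$. Since $\dot\Lambda=(\rho-\beta(x))\Lambda-xn'(x)+mux\Delta$, we obtain

$$-\frac{d}{dt}\big(e^{-\rho t}H\big)=e^{-\rho t}\big[\rho\,(n(x)+q(v))-mu\Delta\,\dot x\big]. \tag{6}$$

*Step 2: the running minimum.* Restart the clock at the last time when $x=\xi$. Let $\underline x(t)=\min_{[0,t]}x$ and $\mathcal C=\{t:x(t)=\underline x(t)\}$. The complement of $\mathcal C$ is a union of bounded open intervals $(t_1,t_2)$ with $t_1>0$.

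Each $t_1$ is a local minimum of $x$. So $v\ge g(x)$ on a set of positive measure in every left neighbourhood of $t_1$, and $v\le g(x)$ on such a set in every right neighbourhood. As $\partial q^*$ has a closed graph and interval values, $g(x(t_1))\in\partial q^*(\Lambda(t_1))$. Hence $H(t_1)=h(x(t_1))\ge H(t_2)$, and

$$e^{-\rho t_1}H(t_1)-e^{-\rho t_2}H(t_2)\ge\rho\int_{t_1}^{t_2}e^{-\rho t}h(\underline x)\,dt. \tag{7}$$

The path $\underline x$ is feasible without prevention, using the removal rate $v$ on $\mathcal C$ and $g(\underline x)\in[0,1)$ elsewhere. Integrate (6) over $\mathcal C$, where $\dot x\le0$ almost everywhere, and add (7) for all the intervals. This gives

$$h(\xi)\ge H(0)\ge\rho V(\xi)+\int_{\mathcal C}e^{-\rho t}mu\Delta|\dot x|\,dt>\rho V(\xi),$$

which is (5).

*Step 3: the planner.* Suppose that $y$ does not eradicate. It never enters $Z$, so $\xi=\liminf y>0$. We show that $\rho V(\xi)\ge h(\xi)$. The function $V$ is upper semicontinuous, being an infimum of continuous functions, and $h$ is lower semicontinuous.

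If $y$ converges, the discounted mean of $v=g(y)-\dot y/y$ over $[t,\infty)$ tends to $g(\xi)$. Jensen's inequality gives $\liminf\rho V(y(t))\ge h(\xi)$, and the claim follows.

Otherwise $y$ has local minima at levels $\xi_k\to\xi$. Around each of them there are arbitrarily short intervals $[t,t']$ with $y(t)=y(t')$. On such an interval $v$ and $g(y)$ have the same mean, and optimality gives

$$\big(1-e^{-\rho(t'-t)}\big)V(y(t))=\int_t^{t'}e^{-\rho(s-t)}[n(y)+q(v)]\,ds.$$

Applying Jensen's inequality and shrinking the interval, we get $\rho V(\xi_k)\ge h(\xi_k)$. The claim follows as $k\to\infty$.

By (5), $\xi>x_0$. This is impossible when $x_0\ge K$, because $\limsup y\le K$. ∎

Equal treatment is sometimes automatic. Under Assumption 2 below, any planner's optimum from a diagonal point of $\mathcal T$ that uses no prevention is an equal-treatment optimum (Appendix C, Step 2).

## 5 Long-term eradication without cooperation

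### 5.1 System without controls

We now assume that growth is moderate and that the regions are well connected.

**Assumption 2.** *$r\le1$ and $m\ge3r/4$.*

The baseline of [1], namely $A=1$, $K=4$, $r=0.5$ and $m=0.4$, satisfies this assumption.

Let $E=v_i+v_j+w_i+w_j$ be the total effort. By (1) and (2), paths in $\mathcal T$ satisfy

$$\frac{d}{dt}|d|\le-m|d|+CE \tag{8}$$

for a constant $C$. Without controls the two populations thus synchronize (see [14] for this system), and the only steady states are $(0,0)$, $(A,A)$ and $(K,K)$. Let $\mathcal B\subset\mathcal T$ be the uncontrolled basin of $(K,K)$. It is relatively open and contains $(\xi,\xi)$ for $A<\xi\le K$.

### 5.2 System with controls

**Proposition 2.** *Let Assumption 2 hold, let $D\subset\mathcal B$ be compact, and let $0<\delta<\min(1,K)$. There are a discount rate and cost functions satisfying Assumption 1, common to both regions, with the following properties.*

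*(a) From every state in $D$, every planner's optimum eventually keeps both populations within $\delta$ of $K$. The same holds for equal-treatment optima from diagonal points of $D$.*

*(b) From every state in $\mathcal T$, every open-loop equilibrium, symmetric or not, eradicates.*

*(c) A symmetric open-loop equilibrium exists from every $(\xi,\xi)$ with $0<\xi\le K-\delta$.*

*(d) From every state in $D$, every open-loop equilibrium has a social cost at least $1/\delta$ times that of the planner.*

*(e) No symmetric open-loop equilibrium exists from $(K,K)$.*

Take $\delta$ small and let $D$ contain the diagonal segment from $A+\delta$ to $K$. For all initial levels in $[A+\delta,K-\delta]$, equilibria then exist, all of them eradicate, and the planner never does. So the condition $x_0\ge K$ in Proposition 1 cannot be weakened to $x_0\ge K-\delta$.

**The cost functions.** We add extra terms to the hyperbolic control costs used in [1], and take

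$$\begin{aligned}n(x)&=\tau x+\eta(x-b)_+^{3/2},\\ p(u)&=\sigma\Big(\frac1u-1\Big)+M(1-u)^2,\\ q(v)&=\sigma\Big(\frac1{1-v}-1\Big)+(v-a)_+^{3/2},\end{aligned} \tag{9}$$

where

$$a=g(b)-\varepsilon,\qquad\sigma=\varepsilon^2,\qquad\rho=\varepsilon^{7/5}. \tag{10}$$

Damage is slight up to a level $b$ close to $K$, and removal is cheap up to the rate $a$. The constants $M$, $b$ and $\eta$ are fixed first. Then $\varepsilon$ is taken small, and finally $\tau>0$ is taken small.

The complete proof is in the Appendix. The following orders of magnitude explain it. To hold the population at $b$, each region must exceed its cheap capacity by $\varepsilon$. This costs about $\varepsilon^{3/2}$ per unit time, but the marginal cost is about $\varepsilon^{1/2}$. Each region therefore tries to pass the burden to its neighbour, with a prevention effort of order $\varepsilon^{1/2}$. The two efforts cancel and waste about $\varepsilon$ per unit time.

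Eradication has a one-off cost of order one, equivalent to a flow of order $\rho$. Since
$$\varepsilon^{3/2}\ll\rho\ll\varepsilon,$$
cooperative containment is cheaper than eradication, and eradication is cheaper than contested containment.

## 6 Conclusion and discussion

Over the cost class of [1], the comparison between symmetric equilibria and equal-treatment optima has an exact boundary. From carrying capacity, eradication in equilibrium implies eradication by the planner. Under Assumption 2, the implication can fail at every level between the Allee threshold and carrying capacity, with an arbitrarily large welfare ratio.

These results have several limitations. The example uses a small discount rate and the costs (9), so it does not contradict the simulations in [1]. Existence of equilibria is proved only for equal initial populations. Proposition 1 does not cover asymmetric equilibria, or a planner who treats the regions differently. Neither proposition concerns Markovian equilibria.

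The results also bear on the probation delays discussed in [1]. If a delay lets equal populations reach the level at which an equal-treatment planner would settle, no symmetric open-loop equilibrium eradicates afterwards. Before that point, a successful campaign does not show that eradication was efficient. In our example the regions eradicate because they cannot share the cost of containment without a contest at the border. No prevention occurs along the equilibrium we construct, so that cause would not be visible in their expenditures.

## Appendix A Preliminaries and proof of Proposition 2(a)

Throughout the Appendix, paths lie in $\mathcal T$ and $\tau\le\sigma$. The positive constants $c$ and $C$ may change from line to line, but do not depend on $\varepsilon$ or $\tau$. Constants $C_\varepsilon$ may depend on $\varepsilon$ but not on $\tau$. We take $M=4C_0+1$, where $C_0$ is the constant in (C6), which depends only on $r,m,A,K$.

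Fix $0<\omega<\min(\delta,A/2)$ and $\kappa>0$ such that

$$f',\beta\ge\kappa\ \text{ on }[A-\omega,A+\omega],\qquad f'\le-\kappa\ \text{ on }[K-\omega,\infty).$$

Put $A_1=A+\omega$. Let $\Omega_A$ and $\Omega_K$ be the sets of states whose two coordinates are at distance less than $\omega$ from $A$ and from $K$ respectively. Enlarge $D$ within $\mathcal B$ so that it contains a neighbourhood of the diagonal segment from $A+\omega/2$ to $K$.

Call a time interval *quiet* if $\int E\le\gamma$ on each of its subintervals of length one.

**Lemma 2.** *There are $T_0\ge2$ and $\gamma\in(0,1/4)$, with $(1+m)\gamma\le\kappa/4$, such that the following hold on any quiet interval $[t_0,t_1]$.*

*(i) If $\mathbf x(t_0)\in D$, then $\mathbf x\in\Omega_K$ on $[t_0+T_0,t_1]$.*

*(ii) If the path never enters $Z$, then $\mathbf x\in\Omega_A\cup D$ on $[t_0+T_0,t_1-T_0]$.*

*Proof.* The uncontrolled flow converges to $(K,K)$ uniformly on $D$. It converges to the origin uniformly on some compact neighbourhood $D'$ of the diagonal segment from $0$ to $A-\omega/2$. All states with $|d|$ small enough lie in $D'\cup\Omega_A\cup D$.

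Choose $T_0$ large and then $\gamma$ small. By (8), $|d|$ is small enough from time $t_0+T_0$ on. By Grönwall's lemma, a quiet path starting in $D'$ is in $Z$ after time $T_0$. Likewise, one starting in $D$ is in $\Omega_K\cap D$ between times $T_0$ and $2T_0$. The first fact gives (ii), and iterating the second gives (i). ∎

Choose $b_0\in[K-\delta,K)$ so that every state in $\mathcal T$ with $x_ix_j\ge b_0^2$ lies in $\Omega_K$. Then choose $b_0<b_1<b<K$ with $g(b)<\min(\gamma/4,\,g(A_1))$. We have $g\ge a+c$ on $[A_1,b_1]$. For $|x-K|\le\omega$ we also have

$$f(x)\ge f(b)-C(x-b)_+,\qquad f(x)-ax\ge\varepsilon b-C(x-b)_+. \tag{A1}$$

On a unit interval that is not quiet, one of the four functions $w_l$, $(v_l-a)_+$ has integral above $\gamma/8$. By Jensen's inequality, the undiscounted social cost on that interval is at least $c_1=(\gamma/8)^2$.

*Proof of (a).* Consider the symmetric policy $u_l=1$, $v_l=g(b)$. Under it, $(\max_lx_l-b)_+$ decays at rate at least $\kappa$. From any state in $\mathcal T$, its social cost is therefore at most

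$$2\eta(2K)^{3/2}/\kappa+C(\tau+\sigma+\varepsilon^{3/2})/\rho.$$

Fix $\eta$ so that the first term is at most $\delta c_1/6$. For small $\varepsilon$, the optimal cost from every state is then at most $\delta c_1/3$, with or without equal treatment.

Tails of optimal paths are optimal, and $e^{-\rho}c_1>c_1/3$. Every optimal path is thus quiet on $[0,\infty)$, and Lemma 2(i) applies. ∎

## Appendix B Proof of Proposition 2(b), (d) and (e)

**Lemma 3.** *Against any controls of the other region, a best response has undiscounted cost at most $C$ on every interval of length $1/\rho$.*

*Proof.* Let $k=1+r/(2m)\le5/3$. If region $l$ plays $u_l=1$ and $v_l=7/8$, then (2) gives

$$\frac{d}{dt}(x_l+kx_{-l})\le\Big(\frac{3r}4-\frac78\Big)x_l-\frac r{12}x_{-l},$$

whatever the neighbour does. The total population falls below $A/2$ in bounded time, and then decays exponentially without further effort. Region $l$ can switch to this policy at any date, at a current-value cost of at most $C$. The remaining cost of a best response is no larger. Finally, the discount factor varies by a factor $e$ over the interval. ∎

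**Estimates on the shadow costs.** Fix an equilibrium with $\mathbf x(0)\neq0$ and a horizon in Lemma 1. None of the following constants depends on that horizon. Put $\Sigma=\sum_l(\lambda_l+\mu_l)$. From (3) and (4),

$$\dot\Sigma\le C\Sigma-n'(x_i)\quad\text{everywhere}, \tag{B1}$$
$$\dot\Sigma\le[\rho-\kappa+(1+m)E]\Sigma-\tau\quad\text{in }\Omega_A, \tag{B2}$$
$$E=0\quad\text{almost everywhere on }\{\Sigma<c\sigma\}. \tag{B3}$$

We also have

$$\Sigma(t)\le C\quad\text{if }[t-2,t]\text{ is quiet and spent in }\Omega_A\cup\Omega_K. \tag{B4}$$

Indeed, $\dot\mu_l\le C\mu_l$, $\dot\lambda_l\le C\lambda_l-mu_{-l}\mu_l$ and $\int_{t-1}^tu_{-l}\ge3/4$. Hence $\lambda_l\ge c\,(\lambda_l(t)+\mu_l(t))$ throughout $[t-2,t-1]$. On a subset of positive measure of that interval we have $v_l\le1/2$, and there (4) gives $\lambda_l\le C$.

The next lemma shows that containment cannot last in equilibrium.

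**Lemma 4.** *If an equilibrium path stays in $\Omega_K$ during a quiet interval of length $T\le1/\rho$, then $T\le C\varepsilon^{-4/3}$.*

*Proof.* Discard the first two units of time and assume $T\ge1$. By (B4), the shadow costs are bounded on the remaining interval, over which all integrals are taken.

Put $\Delta_l=(\lambda_l-\mu_l)_+$. Then $\Delta_l\le C(\sigma+w_l)$, by (4) when $w_l\le1/2$ and by boundedness otherwise. Lemma 3 gives $\int w_l^2\le C$, and $\sigma T\le1$. So $\int\Delta_l\le CT^{1/2}$.

By (3),
$$\kappa\mu_l\le\dot\mu_l+m\Delta_l,\qquad\lambda_l\le\mu_l+\Delta_l,\qquad n'(x_l)\le C\lambda_l-\dot\lambda_l.$$
In turn, the integrals of $\mu_l$, $\lambda_l$ and $n'(x_l)$ are at most $CT^{1/2}$. By (4), $(v_l-a)_+^{1/2}\le C\lambda_l$.

Let $Y=\sum_l[(x_l-b)_++(v_l-a)_+]$. We have shown that $\int Y^{1/2}\le CT^{1/2}$, and Lemma 3 gives $\int Y^{3/2}\le C$. The Cauchy–Schwarz inequality yields $\int Y\le CT^{1/4}$.

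On the other hand, (A1) gives $\dot x_i+\dot x_j\ge2\varepsilon b-CY$. Therefore $\varepsilon T\le CT^{1/4}$. ∎

Note that $\varepsilon^{-4/3}=o(1/\rho)$ by (10).

*Proof of (b).* Suppose that an equilibrium path never enters $Z$. By Lemma 3, the undiscounted social cost on $[0,1/\rho]$ is at most $C$. Divide this interval into a fixed number of equal parts, large enough that one part costs less than $c_1$. That part is quiet and has length at least $c/\rho$. Let $t_0$ be its left endpoint and $t_1$ its midpoint.

By Lemmas 2(i) and 4, the path does not meet $D$ during $[t_0,t_1]$. By Lemma 2(ii), it lies in $\Omega_A$ during $[t_0+T_0,t_1]$. Then (B4) and (B2) give

$$\Sigma(t_1)\le Ce^{-c/\rho}=o(\sigma).$$

Let $T_1\ge T_0$ be such that uncontrolled paths from $D$ satisfy $x_i\ge(b+K)/2$ from time $T_1$ on. It does not depend on $\varepsilon$. Take the horizon larger than $t_1+1/\tau+T_1+1$.

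After $t_1$, and while the path remains in $\Omega_A$, (B3) and (B2) give $E=0$ and $\dot\Sigma\le-\tau$. Since $\Sigma\ge0$, the path first leaves $\Omega_A$ at some time $t_2\le t_1+1/\tau$. By (B1), $\Sigma\le Ce^{-c/\rho}$ up to time $t_3=t_2+T_1+1$. Hence $E=0$ on $[t_1,t_3]$.

The whole interval $[t_0,t_3]$ is therefore quiet, and Lemma 2(ii) gives $\mathbf x(t_2)\in D$. Consequently $n'(x_i)\ge c$ on $[t_3-1,t_3]$. By (B1), $\Sigma(t_3)<0$ for small $\varepsilon$, a contradiction. ∎

*Proof of (d).* For an equilibrium starting in $D$, Lemmas 2(i) and 4 show that $[0,1/\rho]$ is not quiet. Its social cost is thus at least $c_1/e>c_1/3$. The planner's is at most $\delta c_1/3$. ∎

*Proof of (e).* A symmetric equilibrium from $(K,K)$ would eradicate by (b). Every equal-treatment optimum would then eradicate, by Proposition 1. This contradicts (a), since the enlarged set $D$ contains $(K,K)$. ∎

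## Appendix C Proof of Proposition 2(c)

We construct a symmetric solution of the necessary conditions and prove that it is a global best response. The method is that of verification functions [11]. In the lake game, open-loop equilibria can be obtained from a potential [15]. Here we use an approximate potential, corrected by a term that measures the imbalance between the regions.

**Step 1: the candidate.** Since $q(v)-\sigma v^2$ is convex, the maximizer $\phi(\Lambda)$ in $q^*(\Lambda)$ is unique, nondecreasing and Lipschitz. It vanishes exactly when $\Lambda\le\sigma$, and

$$q(v)+q^*(\Lambda)-\Lambda v\ge\sigma\,(v-\phi(\Lambda))^2. \tag{C1}$$

For a symmetric path below $b$ without prevention, put $L=x(\lambda+\mu)$, $\Theta=x(\lambda-\mu)$, $\Lambda=(L+\Theta)/2$ and $\nu=\phi(\Lambda)$. Equations (1) and (3) become

$$\dot x=-xs,\qquad\dot L=(\rho-\beta)L-\tau x,\qquad\dot\Theta=(\rho+2m-\beta)\Theta-\tau x, \tag{C2}$$

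where $s=\nu-g(x)$ and $\beta=\beta(x)$.

Along the uncontrolled orbit in $(0,A)$, take the solutions

$$L(t)=\tau\int_t^\infty e^{-\int_t^{t'}(\rho-\beta)}x(t')\,dt',\qquad\Theta(t)=\tau\int_t^\infty e^{-\int_t^{t'}(\rho+2m-\beta)}x(t')\,dt'.$$

Both are $O(\tau x)$ as $x\to0$. As $x\uparrow A$, Fatou's lemma gives $L/\tau\to\infty$, because $\beta(A)>\rho$. So there is a smallest level $A_0$ at which $\Lambda=\sigma$, and $A_0\in(A-\omega,A)$ for small $\tau$. Below $A_0$ we have a solution of (C2) with $\nu=0$.

Continue this solution backward in time for as long as $s>0$ and $x\le b_1$. The integral formulas remain valid, so $L>0$ and $0<\Theta\le C\tau x$.

The function $H=\tau x+\Lambda g-q^*(\Lambda)$ satisfies $\dot H=-(\rho\Lambda+m\Theta)s$ and tends to zero as $t\to\infty$. Hence $H\ge0$. Using $q^*(\Lambda)\ge\Lambda/2-q(1/2)$ and $g<1/4$, we get $\Lambda\le2$ and $L\le4$. Since $H\le\tau A$ at $A_0$, integrating $dH/dx=(\rho\Lambda+m\Theta)/x$ gives $H\le C\rho$.

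We now treat two ranges of $x$.

- On $[A_0,A_1]$, for small $\tau$, we have $\dot\Lambda=(\rho-\beta)\Lambda+O(\tau)\le-\kappa\Lambda/2$ and $\Lambda\ge\sigma$. This stage lasts at most $C\log(1/\varepsilon)$. For all $x\le A_1$ we have $\dot\nu\le0$, so $\dot s\le\beta s$. Thus $s$ cannot reach zero backward in time.
- On $[A_1,b_1]$ we have $\Lambda s=q(\nu)+\tau x-H\ge q(g(x))-C\rho\ge c$. So $s$, $\nu$, $\Lambda$ and $L$ are all at least $c$.

The solution therefore reaches $b_1$ within a backward time $C\log(1/\varepsilon)$. We regard $L$, $\Theta$, $\Lambda$ and $\nu$ as functions of $x\in(0,b_1]$. They satisfy

$$|\Theta'(x)|\le C\tau,\qquad x\mapsto\nu(x)+C_\varepsilon x\ \text{ is nondecreasing}. \tag{C3}$$

On $[A_1,b_1]$ both statements follow from (C2) and $s\ge c$. Below $A_1$ the function $\nu$ is nondecreasing, and differentiating (C2) gives $\ddot\Theta=(\rho+2m-\beta)\dot\Theta+O(\tau xs)$. Since $\dot\Theta$ is bounded and $\dot s\le\beta s$,

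$$|\dot\Theta(t)|\le C\tau x(t)s(t)\int_t^\infty e^{-\int_t^{t'}(2m-2\beta)}dt'\le C\tau x(t)s(t).$$

This proves (C3).

Define $U(x)=\int_0^xL(\xi)\,d\xi/\xi$ and $Q(x)=\int_0^x\nu\,d\Theta$. Then

$$\tau x+Lg-\rho U=2q^*(\Lambda)-Q, \tag{C4}$$

because both sides vanish at $x=0$ and have time derivative $\nu\dot L$ along (C2). In particular $U(A_0)\le\tau A/\rho$, so $0\le U\le C$. Extend $U$ and $\Theta$ as constants to $[b_1,K]$.

Given $0<\xi\le b_0$, let $x^*(t)$ be the solution starting from $\xi$, and put $v^*=\nu(x^*)$. Let $T_*$ be the first time at which $x^*\le A_0$. Then $T_*\le C\log(1/\varepsilon)$, and $v^*=0$ from $T_*$ on.

Let region $j$ play $(1,v^*)$, and let $(u,v)$ be a best response of region $i$. We show that it costs no less than $(1,v^*)$.

**Step 2: coordinates.** Put

$$w=1-u,\qquad z=v-v^*,\qquad y=\sqrt{x_ix_j},\qquad\zeta=d/\bar x.$$

From (1),

$$\begin{aligned}\dot y/y&=g(y)-\tfrac12(v+v^*)+\Gamma,\\ \dot\zeta&=(1-\zeta^2)\big(\beta(\bar x)\zeta-z/2\big)-2m\zeta-mw(1-\zeta),\end{aligned} \tag{C5}$$

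where

$$\Gamma=g(\bar x)-g(y)-\frac{r\bar x^2\zeta^2}{K^2}+\frac{2m\zeta^2+mw\zeta(1-\zeta)}{1-\zeta^2}.$$

We have $0\le\bar x-y\le K\zeta^2/(2-2\zeta^2)$, and $g'\ge-r(K-A)/K^2$ on $[0,K]$. With $c_0=rA/(2K)$, Assumption 2 therefore gives

$$\Gamma\ge\frac{c_0\zeta^2+mw\zeta(1-\zeta)}{1-\zeta^2}.$$

It follows that

$$\Gamma\ge-C_0w^2. \tag{C6}$$

This is clear for $\zeta\ge0$, and follows by completing the square for $-1/2\le\zeta<0$. For $\zeta<-1/2$, the numerator is nonnegative unless $w\ge c_0/(4m)$. In that case we use that $\Gamma$ is bounded below, since migration contributes at least $-m$ to each $\dot x_l/x_l$.

For $w=0$, (C6) holds for arbitrary removal rates, and this proves the remark after Proposition 1. Replacing both removal rates by their mean gives a common population at most $y\le\bar x$. By convexity, this strictly lowers the social cost unless $x_i\equiv x_j$.

Put $N=\int_0^\infty e^{-\rho t}(z^2+w^2)\,dt$. By (C5) and (2), $\frac d{dt}\zeta^2\le-c\zeta^2+C(z^2+w^2)$, and $\zeta(0)=0$. Before $T_*$ we can apply Grönwall's lemma to (1) and use $x^*\ge A/2$. Together these give

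$$\int_0^\infty e^{-\rho t}\big[\zeta^2+(y-x^*)^2\mathbf 1_{t<T_*}\big]dt\le C_\varepsilon N. \tag{C7}$$

**Step 3: the verification inequality.** Let $\chi=\zeta(1-\zeta^2)$ and define

$$W=U(y)+\Theta(y)\chi,\qquad S=n(x_i)+p(u)+q(v)+\dot W-\rho W.$$

Let $S^*$ be the same quantity along the candidate. By (C4),

$$S^*=-q(v^*)+\Theta(x^*)v^*-Q(x^*).$$

The function $W$ is bounded and the two paths start at the same state. So the difference of costs is $J_i-J_i^*=\int_0^\infty e^{-\rho t}(S-S^*)\,dt$.

Suppose that $y\le b_1$, and evaluate $L$, $\Theta$, $\Lambda$, $\nu$ and $\beta$ at $y$. We have

$$\begin{gathered}n(x_i)\ge\tau y(1+\zeta),\qquad\chi\Gamma=O(\zeta^2),\qquad y\Theta'\,(g(y)-\nu)=(\rho+2m-\beta)\Theta-\tau y,\\ \dot\chi=(\beta-2m)\zeta-z/2-mw+O(\zeta^2+w^2).\end{gathered}$$

When these are combined, the terms linear in $\zeta$ cancel. With (C3) we obtain

$$n(x_i)+\frac d{dt}(\Theta\chi)-\rho\Theta\chi\ge\tau y-\frac{\Theta z}2-m\Theta w-C\tau\big[\zeta^2+w^2+(v-\nu)^2+(v^*-\nu)^2\big].$$

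By (C6) and the choice of $M$, we have $p(u)-m\Theta w+L\Gamma\ge w^2$ for small $\tau$. Write $B(\cdot)$ for the left side of (C1) at $\Lambda=\Lambda(y)$. Adding the remaining terms of $S$, and using (C4) and (C1), we get

$$S-S^*\ge\tfrac34\big[B(v)+B(v^*)+w^2\big]-C\tau\zeta^2-\int_{x^*}^y(\nu-v^*)\,d\Theta.$$

It remains to bound the integral. For $t<T_*$, (C3) bounds it by

$$C\tau|y-x^*|\big(|\nu(y)-v^*|+C_\varepsilon|y-x^*|\big)\le\tfrac14B(v^*)+C_\varepsilon\tau(y-x^*)^2.$$

For $t\ge T_*$ it equals $Q(y)$, while $B(v^*)=B(0)=\int_0^y\nu\,d\Lambda$. For small $\tau$ we have $Q(y)\le B(0)/4$:

- If $y\le A_0$, both sides vanish.
- If $A_0\le y\le A_1$, then $|\dot\Theta|\le C\tau\le|\dot\Lambda|/4$ on that stage of (C2).
- If $y\ge A_1$, then $Q\le C\tau$, while $B(0)\ge\sigma\nu^2\ge c\sigma$.

Finally, $B(v)+B(v^*)\ge\sigma z^2/2$ by (C1). So almost everywhere on $\{y\le b_1\}$,

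$$S-S^*\ge\frac\sigma4(z^2+w^2)-C_\varepsilon\tau\big[\zeta^2+(y-x^*)^2\mathbf 1_{t<T_*}\big]. \tag{C8}$$

A cruder bound holds for all $y$. We have $\frac d{dt}(\Theta\chi)=O(\tau)$, $S^*=-q(v^*)+O(\tau)$ and $p(u)+q(v)+q(v^*)\ge\sigma(z^2+w^2)$. Hence

$$S-S^*\ge\frac\sigma4(z^2+w^2)+\frac d{dt}U(y)-C\rho. \tag{C9}$$

**Step 4: deviations that let the species recover.** Consider a maximal open interval on which $y>b_0$. On it the path lies in $\Omega_K$. We claim that its length is at most $T_*+C$.

After $T_*$, region $j$ does nothing. Let $\Psi=\min(x_i,\,x_j-\theta)$ with a constant $\theta>0$. By (A1),

$$\begin{aligned}\dot x_i&\ge m\theta-C[(x_i-b)_++(v-a)_++w]&&\text{if }x_i\le x_j-\theta,\\ \dot x_j&\ge f(b)-C\theta-C(x_i-b)_+&&\text{if }x_i\ge x_j-\theta.\end{aligned}$$

Fix $\theta$ so small that $f(b)-C\theta\ge m\theta$. Then
$$\dot\Psi\ge m\theta-C[(x_i-b)_++(v-a)_++w].$$
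On a subinterval after $T_*$ of length $T\in[1,1/\rho]$, Lemma 3 and Hölder's inequality give $m\theta T\le CT^{1/2}$. Thus $T\le C$, which proves the claim for small $\varepsilon$.

Now suppose that such an interval begins at $t_0$ and that $y$ reaches $b_1$ in it, for the first time at $t_1$. Use (C9) on $[t_0,t_1]$ and on the part of the interval where $y>b_1$, on which $U(y)$ is constant. The last two terms of (C9) contribute at least

$$e^{-\rho t_1}\big[U(b_1)-U(b_0)\big]-C\rho\,(T_*+C)\,e^{-\rho t_0}.$$

This is positive for small $\varepsilon$, because $U(b_1)-U(b_0)\ge c$ and $\rho\log(1/\varepsilon)\to0$.

Use (C8) at all other times. Integrate up to times tending to infinity at which $y\le b_0$, and apply (C7). We obtain

$$J_i-J_i^*\ge(\sigma/4-C_\varepsilon\tau)\,N\ge0$$

for small $\tau$, uniformly in $\xi$. So $(1,v^*)$ is a best response to itself. ∎

## References

[1] Boucekkine, R., Ruan, W., Sahlin, U.: Multilateral governance of invasive alien species management: An ecological-economic model with Allee effect. arXiv:2610.14916 (2026)

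[2] Costello, C., Quérou, N., Tomini, A.: Private eradication of mobile public bads. European Economic Review 94, 23–44 (2017)

[3] Lampert, A., Hastings, A., Sanchirico, J.N.: Slow treatment promotes control of harmful species by multiple agents. Conservation Letters 11, e12568 (2018)

[4] Lampert, A.: Multiple agents managing a harmful species population should either work together to control it or split their duties to eradicate it. Proceedings of the National Academy of Sciences 117, 10210–10217 (2020)

[5] Mäler, K.-G., Xepapadeas, A., de Zeeuw, A.: The economics of shallow lakes. Environmental and Resource Economics 26, 603–624 (2003)

[6] Cai, Y., Xepapadeas, A., de Zeeuw, A.: Solving Nash equilibria in nonlinear differential games for common-pool resources. arXiv:2506.06646 (2025)

[7] Shavell, S.: Individual precautions to prevent theft: Private versus socially optimal behavior. International Review of Law and Economics 11, 123–132 (1991)

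[8] Crinò, R., Immordino, G., Piccolo, S.: Fighting mobile crime. CSEF Working Paper 504 (2018)

[9] Barrett, S.: Climate treaties and approaching catastrophes. Journal of Environmental Economics and Management 66, 235–250 (2013)

[10] Diekert, F.K.: Threatening thresholds? The effect of disastrous regime shifts on the non-cooperative use of environmental goods and services. Journal of Public Economics 147, 30–49 (2017)

[11] Clarke, F.: Functional Analysis, Calculus of Variations and Optimal Control. Springer, London (2013)

[12] Michel, P.: On the transversality condition in infinite horizon optimal problems. Econometrica 50, 975–985 (1982)

[13] Hartl, R.F.: A simple proof of the monotonicity of the state trajectories in autonomous control problems. Journal of Economic Theory 41, 211–215 (1987)

[14] Kang, Y., Lanchier, N.: Expansion or extinction: deterministic and stochastic two-patch models with Allee effects. arXiv:1003.0121 (2010)

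[15] Dechert, W.D., O'Donnell, S.I.: The stochastic lake game: A numerical solution. Journal of Economic Dynamics and Control 30, 1569–1587 (2006)
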